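# HOW MANY DIRECTIONS DOES A DEEP CONVOLUTIONAL NETWORK AMPLIFY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The normalized sensitivity of a neural network averages its response to noise over all input directions. We ask how many directions carry this response in a vanilla ReLU network at standard initialization, when the depth $L$ is much larger than the width $N$. In a fully-connected network, no direction outgrows the signal exponentially. For wide convolutional networks on images with a large number $M$ of pixels, we prove that at least $M/25$ orthogonal directions outgrow the signal by a factor $e^{L/(10N)}$. More generally, we bound the growth of volumes of every dimension from both sides. The dimension at which expansion turns into contraction lies between $(1-o(1))M$ and $2M$. It is thus between one and two per pixel, however many channels the network has.

## 1 INTRODUCTION

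The paper *Statistical characterization of deep neural networks and their sensitivity*, published in revised form as Labatie (2019), follows a signal and a small white noise through a random network. It treats fully-connected and convolutional networks together. For vanilla ReLU networks it argues, partly heuristically, that the signal ends up one-dimensional and that the normalized sensitivity grows subexponentially. White noise probes all directions at once, which leaves open how many of them a deep network amplifies.

Existing theory suggests that there are essentially none. At infinite width, the pixels of a deep convolutional network come to behave like copies of one fully-connected network (Xiao et al., 2018; 2020). At finite width, a fully-connected Jacobian reduces to a product of independent random matrices (Hanin & Nica, 2020). Its Lyapunov exponents are classical (Newman, 1986), and the signal already grows at the largest one. Finer finite-width results on angles and exponents also concern fully-connected networks (Li & Nica, 2024; Kogler et al., 2026; Caesar, 2026). For convolutions, finite-width fluctuations are known to depend on the spatial structure of the input (Aitchison, 2020; Haider et al., 2023), but we know of no published bounds on the Lyapunov spectrum.

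We show that the number of amplified directions is proportional to the number of pixels. In dynamics this property is called extensive chaos (Ruelle, 1982), and it has been observed numerically in recurrent networks (Engelken et al., 2023). Our proof treats the actual nonlinear network. It borrows the sign symmetry used by Labatie (2019), the capacity of Gurvits & Samorodnitsky (2002), and the use of occupation measures in stochastic persistence (Benaïm, 2018). The properties needed from these tools are proved below.

## 2 PROPAGATION

**Clean propagation.** Pixels are indexed by $\Gamma=(\mathbb Z/n\mathbb Z)^d$, and $M=n^d$. The input $\mathbf x^0=\mathbf x$ has $N_0$ channels, and every later layer has $N_l=N$ channels:

$$\mathbf y^l_{\alpha,\mathrm c}=\sum_{j\in\{0,\dots,K-1\}^d}\ \sum_{\mathrm c'}\boldsymbol\omega^l_{j,\mathrm c',\mathrm c}\,\mathbf x^{l-1}_{\alpha+j,\mathrm c'},\qquad \mathbf x^l=\max(\mathbf y^l,0).$$

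The weights are independent $\mathcal N(0,2/(K^dN_{l-1}))$ variables and the biases are zero (He et al., 2015).

**Noisy propagation.** A perturbation $\mathbf s^0=\mathbf s$ evolves by

$$\mathbf s^l=\mathbf 1\{\mathbf y^l>0\}\odot(\boldsymbol\omega^l*\mathbf s^{l-1})=J^l\mathbf s,$$

which defines the Jacobian $J^l$. By homogeneity, $J^l\mathbf x=\mathbf x^l$.

**Scope.** We assume $K\ge2$. An input is *generic* if none of its pixels is zero and no nonzero translation leaves it unchanged. We fix $n,d,K,N_0,\mathbf x$ and let

$$N\to\infty,\qquad \frac{L}{N\log N}\to\infty,\qquad \frac{\log L}{N}\to0. \tag{1}$$

Some upper limit on $L$ is necessary, because a ReLU network of fixed width eventually outputs zero. "With high probability" means with probability tending to one under (1).

## 3 PRINCIPAL SENSITIVITIES

Let $\|\cdot\|$ be the root mean square of the entries of a tensor, and let $\sigma_1\ge\dots\ge\sigma_{N_0M}$ be the singular values of $J^L$ for this norm. We define the *principal sensitivities* and the *volume exponents* by

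$$\zeta_i=\sigma_i\frac{\|\mathbf x\|}{\|\mathbf x^L\|},\qquad \Lambda_r=\frac NL\sum_{i\le r}\log\zeta_i .$$

Thus $\zeta_i>1$ means that the $i$-th direction is amplified relative to the signal. The *sensitivity dimension* $D$ is the largest $r$ with $\Lambda_r\ge0$. It is a finite-depth version of the dimension of Kaplan & Yorke (1979).

For random $\mathbf x$, let $\mu_2$ denote the variance over inputs and pixels, averaged over channels. The normalized sensitivity of Labatie (2019) is then

$$(\zeta^L)^2=\frac{\mu_2(\mathbf x^0)}{\mu_2(\mathbf x^L)}\ \mathbb E_{\mathbf x}\Big[\frac{\|\mathbf x^L\|^2}{\|\mathbf x\|^2}\cdot\frac1{N_0M}\sum_i\zeta_i^2\Big]. \tag{2}$$

## 4 VANILLA CONVOLUTIONAL NETWORKS

We write $\rho=r/M$ for the number of directions per pixel.

**Theorem 1. Upper bound on volume growth.** (proof in Appendix B.3) *Let $n\ge2$, let $\mathbf x$ be generic, and let $\eta>0$. With high probability, for all $r\le N_0M$,*

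$$\frac{\Lambda_r}{M}\le\rho-\frac{\rho^2}2+\eta .$$

**Discussion.** Let $Q_k$ be the Gram matrix of $r$ orthonormal noise tensors restricted to the Fourier mode $k$. We show that their log squared volume, relative to the signal, has drift per layer

$$\frac1N\Big(2r-\sum_k(\operatorname{Tr}Q_k)^2-\sum_k\operatorname{Tr}(Q_kQ_{-k})+o(1)\Big). \tag{3}$$

Each direction gains $2/N$, and directions that share a mode pay a quadratic price. A fully-connected network has a single mode. There (3) gives $\Lambda_r=-r(r-1)/2$, which corresponds to the classical exponents $0,-1,-2,\dots$. With $M$ modes the price can be as low as $r^2/M$. Whether the network comes close to this depends on how its nonlinear dynamics distributes the noise among the modes.

**Theorem 2. Lower bound on volume growth.** (proof in Appendix D.3) *For every $\eta>0$ there is $n_0=n_0(\eta,d,N_0)$ with the following property. Let $n\ge n_0$ be odd or divisible by $4$, and let $\mathbf x$ be generic. With high probability, for all $r<N_0M$,*

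$$\frac{\Lambda_r}{M}\ge\rho-\frac{\rho^2}2-\frac{1+\rho}2\min\Big(\rho,\frac12\Big)-\eta .$$

**Discussion.** Apart from $\eta$, the bound equals $\rho(1-2\rho)/2$ for $\rho\le1/2$ and $(2\rho-1)(1-\rho)/4$ for $\rho\ge1/2$.

The drift (3) is very negative in some states, so it cannot be bounded layer by layer. We instead reweight the modes until each holds exactly $\rho$ directions. The reweighted volume is the capacity, and its drift has two parts:

- The fluctuations of the weights cost an explicit amount in every state.
- The ReLU transfers noise between modes. Because the noise is correlated with the activation pattern, this transfer can lower the capacity.

We prove that the second loss is $o(M)$ unless the signal is nearly periodic. A prediction-error inequality then shows that near-periodicity is rare.

**Corollary 3. Number of amplified directions.** (proof in Appendix D.4) *Let $\eta>0$, and let $n$ be sufficiently large and either odd or divisible by $4$. With high probability:*

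*(i) for a generic input, $(1-\eta)M\le D\le2M$;*

*(ii) for a generic input, at least $M/25$ principal sensitivities exceed $e^{L/(10N)}$, and at most $2M$ exceed $1$;*

*(iii) for any fixed finite dataset of generic inputs, $\zeta^L\ge\exp\big((\tfrac12-\eta)L/N\big)$.*

**Discussion.** By (iii), the subexponential behaviour proposed in Labatie (2019) does not extend to convolutional networks at these depths. The growth takes place on the scale $L/N$, which is below $2$ in the vanilla experiments of that paper. By Theorem 1, the full input volume of a colour image ($N_0=3$) contracts exponentially even while the sensitivity explodes.

## 5 CONCLUSION

At depths far beyond the width, convolution changes the sensitivity of a vanilla network qualitatively:

– The number of exponentially amplified directions is proportional to the number of pixels.

– The sensitivity dimension lies between one and two per pixel, independently of the width.

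We do not determine the exact dimension per pixel. Our results let the width grow at fixed image size, and Theorem 2 leaves out $n\equiv2\pmod4$.

## A DEFINITIONS AND GAUSSIAN IDENTITIES

**Conventions.** The constants $c,C>0$ are absolute. Constants $C_M$ may depend on the quantities fixed in Section 2. We set

$$\hat f(k)=\frac1M\sum_\alpha f_\alpha e^{-2\pi ik\cdot\alpha/n}.$$

A mode $k$ is *real* if $2k=0$, and there are at most $2^d$ real modes. A family of weights is *even* if it is invariant under $k\mapsto-k$. We write $y^\pm=\max(\pm y,0)$.

**Tracked tensors.** Fix orthonormal inputs $\mathbf s_1,\dots,\mathbf s_r$ orthogonal to $\mathbf x$. At layer $l$ we track:

- the signal $\mathbf x^l$;
- its deviation $\mathbf u^l$ from its spatial mean;
- its differences $\mathbf v^l_a=\mathbf x^l_{\cdot+a}-\mathbf x^l$, for $a\ne0$;
- the *frame*, formed by the projections of the $J^l\mathbf s_i$ onto $(\mathbf x^l)^\perp$.

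Since $J^l\mathbf x=\mathbf x^l$, the projection may be carried out after each layer. Let $V^l$ be the Gram determinant of the frame divided by $\|\mathbf x^l\|^{2r}$. Put

$$\varepsilon=\|\mathbf u^l\|/\|\mathbf x^l\|,\qquad \vartheta=N\varepsilon,\qquad \theta_a=N\|\mathbf v_a^l\|/\|\mathbf x^l\|,\qquad\theta_0=0.$$

Normalize the first three kinds of tensors, and orthonormalize the frame by Gram–Schmidt. Let $\Xi^l$ be the array of all products $N_l^{-1}\sum_{\mathrm c}f_{\alpha,\mathrm c}f'_{\beta,\mathrm c}$ of two such tensors.

**One layer.** Condition on layer $l$. Convolve the normalized tensors with the filter of one new channel and divide by $\sqrt2$. This gives jointly Gaussian fields on $\Gamma$ with covariance $\mathcal P\Xi^l$, where

$$(\mathcal P\Xi)_{\alpha\beta}=K^{-d}\sum_j\Xi_{\alpha+j,\beta+j}.$$

Different channels are independent. As $K\ge2$, the map $\mathcal P$ fixes translation-invariant arrays and strictly contracts their orthogonal complement.

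Write $y$ for the field of the signal, $\bar y$ for its spatial mean, $u=N(y-\bar y)$, and $t_\alpha\in\mathbb R^r$ for the field of the frame. The new channel carries the signal $\sqrt2\,y^+$ and the noise $\sqrt2\,\mathbf 1_{y>0}\,t$.

**State.** The *state* is the covariance of $(u,t)$ averaged over all translations. It is the covariance of a stationary Gaussian pair. Averaging does not change

$$e_k=\mathbb E|\hat u(k)|^2,\qquad Q_k=\mathbb E\,\hat t(k)\hat t(k)^*,\qquad G=\sum_kQ_k=I .$$

We have $e_0=0$, $Q_{-k}=\overline{Q_k}$, $\vartheta^2=\sum_ke_k$, and

$$\theta_a^2=\sum_k|1-e^{2\pi ik\cdot a/n}|^2e_k\le4\vartheta^2.$$

The states with $\vartheta\le R$ form a compact set.

For the stationary pair, put $\Delta_k=\hat t(k)\hat t(k)^*-Q_k$. If $A_k=A_{-k}$ are real symmetric matrices, Wick's formula gives

$$\mathbb E\operatorname{Tr}\Big(\sum_k\Delta_k\Big)^2=\sum_k(\operatorname{Tr}Q_k)^2+\sum_k\operatorname{Tr}(Q_kQ_{-k}),\qquad \mathbb E\Big(\sum_k\operatorname{Tr}A_k\Delta_k\Big)^2=2\sum_k\operatorname{Tr}\big[(A_kQ_k)^2\big]. \tag{4}$$

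**ReLU identity.** Let $A,B,y,y'$ be jointly Gaussian and centered. Let $\varphi\in(0,\pi)$ be the angle between $y$ and $y'$ in $L^2$, and let $g_\pm$ be the unit vectors along $y/\|y\|_2\pm y'/\|y'\|_2$. Then

$$2\,\mathbb E[AB\,\mathbf 1_{y>0,\,y'>0}]=\Big(1-\frac\varphi\pi\Big)\mathbb E[AB]-\frac{\sin\varphi}\pi\Big(\mathbb E[Ag_-]\mathbb E[Bg_-]-\mathbb E[Ag_+]\mathbb E[Bg_+]\Big). \tag{5}$$

Indeed, by sign symmetry the left side equals $\mathbb E[AB]-\mathbb E[AB\mathbf 1_{yy'<0}]$. In polar coordinates, the integrals of $1$, $g_\pm^2$ and $g_+g_-$ over $\{yy'<0\}$ are $\varphi/\pi$, $(\varphi\mp\sin\varphi)/\pi$ and $0$. Projecting $A$ and $B$ on $g_\pm$ gives (5).

A special case, valid for all angles, is the kernel of Cho & Saul (2009):

$$2\,\mathbb E[y^+y'^+]=\mathbb E[yy']+\|y\|_2\|y'\|_2\,\frac{\sin\varphi-\varphi\cos\varphi}\pi . \tag{6}$$

The last fraction is positive for $\varphi>0$ and equals $\varphi^3/(3\pi)+O(\varphi^5)$. We write $\Psi$ for the map on covariance matrices defined by (6).

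## B EVOLUTION WITH DEPTH

In this appendix $n$ is fixed, and $o(1)$ refers to (1), uniformly over layers. Put $l_0=\lceil\log N\rceil$, and let $\langle\cdot\rangle$ denote the average over $l_0\le l<L$.

### B.1 Typical layers

**Lemma 4.** *With high probability, the following holds for all $l\le L$. The tracked tensors are nonzero, the frame has rank $r$, and $\vartheta,\theta_a,V^l$ change by a bounded factor per layer. Moreover, for $l\ge l_0$ we have $\varepsilon=o(1)$, and $\Xi^l$ is within $o(1)$ of its average over translations.*

**Proof.** Consider the entries of $\Xi^{l+1}$ before renormalization and projection. Each is an average of $N$ conditionally independent variables. These are uniformly subexponential, because the ReLU is 1-Lipschitz.

Call the layer *typical* if all these entries are within $\eta_N$ of their conditional means. By Bernstein's inequality and (1), we can choose $\eta_N\to0$ with $\eta_N\ge N^{-1/4}$ so that all $L$ layers are typical with high probability. The rest of the proof is deterministic.

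Sign symmetry shows that the Gram matrix of the signal and the frame is preserved in conditional mean. Here we use that $t_\alpha$ vanishes whenever $y_\alpha$ is identically zero. At the input this holds because no pixel is zero. Later it holds because the noise vanishes wherever the signal does.

The mean of $\|\mathbf v_a\|^2$ is multiplied by a number in $[\frac12,1]$, since

$$\tfrac12(y-y')^2\le(y^+-y'^+)^2+(y^--y'^-)^2\le(y-y')^2 .$$

Also $\|\mathbf u\|^2=(2M)^{-1}\sum_a\|\mathbf v_a\|^2$. This proves the first claim.

Up to $o(1)$, the signal block $S$ of $\Xi$ evolves by the continuous map $S\mapsto\Psi(\mathcal PS)$. This map acts on the compact set of positive semidefinite matrices with average diagonal $1$. By (6), it does not decrease the average entry of $S$, which is $1-\varepsilon^2$.

The diagonal evolves by $\mathcal P$, so every limit point $S$ of an orbit has unit diagonal. At such a point the average entry no longer increases, so (6) forces all entries of $\mathcal PS$ to equal $1$. Hence $\varepsilon\to0$ along every orbit, and uniformly so by Dini's theorem. Comparing a typical trajectory with a fixed large number of iterates gives $\varepsilon=o(1)$ for $l\ge l_0/2$.

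For these layers, all the $y_\alpha$ have the sign of $\bar y$ with probability $1-o(1)$. On that event, every field is simply multiplied by $\mathbf 1_{\bar y>0}$. Hence $\Xi^{l+1}=\mathcal P\Xi^l+o(1)$, and the contraction property of $\mathcal P$ gives the last claim. □

### B.2 Drifts

The ReLU transfers energy between modes at rates $\dot e_k$ (for $k\ne0$) and $\dot Q_k$. We define them as the Fourier transforms of

$$a\mapsto\frac{\theta_a^3}{3\pi}\qquad\text{and}\qquad a\mapsto-\frac{\mathbb E\big[|u_a-u_0|\,t_at_0^T\big]}{\sqrt{2\pi}}=-\frac{\theta_a}\pi\Big(\mathbb E[t_at_0^T]+\mathbf c_a\mathbf c_a'^T\Big). \tag{7}$$

Here $(u,t)$ is the stationary pair, and $\mathbf c_a,\mathbf c_a'$ are the covariances of $t_a,t_0$ with $(u_a-u_0)/\theta_a$. The equality follows from $\mathbb E|g|^3=2\mathbb E|g|$ for a standard Gaussian $g$. Both expressions are zero if $\theta_a=0$. Note that $\mathbf c_a\mathbf c_a^T\preceq G$, $\mathbf c'_a\mathbf c_a'^T\preceq G$, and $\sum_k\dot Q_k=0$.

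**Signal observables.** Let $Y=\log\sum_{k\ne0}w_ke_k$, where either $w$ is even and positive, or $Y=\log\theta_a^2$. With $p_k=w_ke_k/\sum_jw_je_j$, define

$$\mathcal AY=2-2\sum_kp_k^2+\frac{\sum_{k\ne0}w_k\dot e_k}{\sum_{k\ne0}w_ke_k}. \tag{8}$$

Attach to $Y$ the variable $\sum_kw_k|\hat u(k)|^2/\sum_kw_ke_k-g^2$, where $g$ is an independent standard Gaussian. Its variance is $v(Y)=2+2\sum_kp_k^2\le4$. Extend $\mathcal A$ and the attached variable linearly in $Y$. Then $v(Y)\le4$ also for convex combinations.

A *signal observable* is a function $\psi(Y)$ of such a linear combination, where $\psi$ has bounded derivatives of orders one to three. We set

$$\mathcal A\psi(Y)=\psi'(Y)\,\mathcal AY+\psi''(Y)\,v(Y).$$

**Frame observables.** A *frame observable* is a function $f$ of the tuple $Q=(Q_k)$ that is smooth near the positive semidefinite tuples with $G=I$. We require, for some $\chi\in\{0,1\}$ and all real invertible $A$, that

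$$f(AQA^T)=f(Q)+\chi\log\det(AA^T).$$

At layer $l$ we evaluate $f$ on the unnormalized frame divided by $\|\mathbf x^l\|$. For example, $\log\det G$ takes the value $\log V^l$. Writing $f'[\Delta]=\sum_k\operatorname{Tr}(f_k\Delta_k)$, define

$$\mathcal Af=2\chi r+\mathbb E f''[\Delta,\Delta]-2\operatorname{Tr}(f_0Q_0)+\sum_k\operatorname{Tr}(f_k\dot Q_k). \tag{9}$$

This expression is invariant under real changes of basis of the frame.

**Lemma 5.** *For every observable $f$, with value $f^l$ at layer $l$,*

$$\frac NL f^L=\langle\mathcal Af\rangle+o(1)\langle1+\vartheta\rangle+o_{\mathbb P}(1).$$

**Proof.** Condition on a typical trajectory up to a layer $l\ge l_0$. By Lemma 4, the normalized fields are jointly stationary up to $o(1)$, and $\operatorname{Var}\bar y=1-o(1)$. The fields of $\mathbf u$, of $\mathbf v_a$ and of the frame have covariance $o(1)$ with $\bar y$. Indeed, the first two have zero spatial mean, and the frame is orthogonal to the signal.

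We can write $f^{l+1}=\tilde f(\bar\xi)$, where $\bar\xi$ averages $N$ independent copies of a vector $\xi$ of quadratic statistics of one channel.

- For a signal observable, these are the signal energy and the weighted energies in $Y$, each divided by its value at layer $l$.
- For a frame observable, they are the mode-by-mode products $Q_k$ (noise with noise), $C_k$ (noise with signal) and $X_k$ (signal with signal).

Let $\xi^0$ be the values of these statistics at layer $l$, so that $f^l=\tilde f(\xi^0)$. The function $\tilde f$ is invariant under scaling and has three bounded derivatives near $\xi^0$.

*Mean.* Let $\varphi$ be the angle between $y_{\alpha+a}$ and $y_\alpha$. Then $N\varphi=(1+o(1))\theta_a$. In $L^2$ we have $g_-=(u_{\alpha+a}-u_\alpha)/\theta_a+o(1)$ and $g_+=\bar y+o(1)$.

So (5) and (6) give $\mathbb E\xi-\xi^0=O(\varepsilon)$. Multiplied by $N$, the mean change of $Q_k$ is $\dot Q_k+o(\vartheta)$. That of a normalized weighted energy is the last term of (8), up to $o(\vartheta)$. The sums $X=\sum_kX_k$ and $\sum_kC_k=0$ are preserved exactly in mean.

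*Covariance.* Outside an event of probability $o(1)$, we have $\xi=2\,\mathbf 1_{\bar y>0}\,q$. Here $q$ is quadratic in the Gaussian fields and has mean $\xi^0$. Sign symmetry gives

$$\operatorname{Cov}\xi=\xi^0\otimes\xi^0+2\operatorname{Cov}q+o(1).$$

The first term does not contribute to the Taylor expansion, by scale invariance.

*Projection.* With $\mathbf b=\sum_kC_k/X$, projecting the new frame replaces $Q_k$ by

$$Q_k-\mathbf bC_k^*-C_k\mathbf b^T+X_k\mathbf b\mathbf b^T .$$

At $\xi^0$ we have $\mathbf b=0$, and its numerator has mean zero. So projection adds nothing to the first-order mean. At second order, the signal lies in the mode $0$ up to $o(1)$, and projection replaces $Q_0$ by $Q_0-\mathbf b\mathbf b^T$. Here $\mathbf b$ has covariance $(2Q_0+o(1))/N$.

Taylor's formula on the typical event now gives a conditional mean increment of

$$\frac1N\big(\mathcal Af+o(1+\vartheta)\big).$$

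The remainders are $O(N^{-3/2})$ and $O(\varepsilon^2)=o(\vartheta/N)$. The terms $2$ in (8) and $2\chi r$ in (9) come from $-\log X$, because $\operatorname{Var}(g^2)=2$.

The increments, set to zero from the first atypical layer on, have conditional variance $O(1/N)$. Their martingale part is therefore $O_{\mathbb P}(\sqrt{L/N})$. Finally $f^{l_0}=O(\log N)$ by Lemma 4. Multiplying by $N/L$ proves the lemma. □

### B.3 Proof of Theorem 1

Track an arbitrary orthonormal $r$-tuple of inputs, without projecting it. Lemma 4 is unchanged. For $f=\log\det G$, the proof of Lemma 5 needs only the statistics $X$ and $G$, whose means are preserved exactly. By (4), the drift is then (3).

Now $\sum_k\operatorname{Tr}Q_k=r$ and $\operatorname{Tr}(Q_kQ_{-k})\ge0$. By Cauchy–Schwarz,

$$\frac NL\log V^L\le2r-\frac{r^2}M+o_{\mathbb P}(1).$$

The product $\prod_{i\le r}\sigma_i^2$ is at most the sum of the principal $r\times r$ minors of $(J^L)^*J^L$ in a fixed orthonormal basis. There are finitely many such minors, and the estimate applies to each. □

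### B.4 Limit laws

From now on, $n$ is odd or divisible by $4$. For $R\ge2$, fix a smooth function $\psi_R\le0$ such that

$$\psi_R=0\ \text{ on }[-R,\infty),\qquad \psi_R'=1\ \text{ on }(-\infty,-2R],\qquad 0\le\psi_R'\le1,\qquad|\psi_R''|\le2/R.$$

Appendices C and D use countably many observables, since their parameter $\kappa$ ranges over $1,\frac12,\frac13,\dots$. A *limit law* is a probability measure $\varpi$ on states such that:

(a) $\mathbb E_\varpi\vartheta\le C$, and $\mathbb E_\varpi[\vartheta\mathbf 1_{\vartheta>R}]\le C/R$ for $R\ge1$;

(b) $\varpi(\theta_a<e^{-R})\le C/R$ for all $a\ne0$ and $R\ge2$;

(c) $\mathbb E_\varpi\mathcal Af\le0$ for each of those countably many observables that is bounded above.

Property (a) implies $\mathbb E_\varpi[\vartheta\mathbf 1_{\mathcal E}]\le C\sqrt{\varpi(\mathcal E)}$ for every event $\mathcal E$. Property (b) implies that $\theta_*=\min_{a\ne0}\theta_a$ is almost surely positive.

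**Lemma 6.** *If $\mathbb E_\varpi\mathcal A\log\det G\ge m$ for every limit law, then $\frac NL\log V^L\ge m-o_{\mathbb P}(1)$.*

**Proof.** Suppose the conclusion fails, and realize all widths on one probability space. Pass to a subsequence along which Lemma 5 holds almost surely for the countably many observables used. With positive probability, the conclusion fails infinitely often by a fixed margin. Fix such an outcome and such a subsequence.

For $Y=\log\vartheta^2$, the last term of (8) is $-\sum_a\theta_a^3/(3\pi M\vartheta^2)$. Since $M^{-1}\sum_a\theta_a^2=2\vartheta^2$, we get

$$\mathcal AY\le2-\vartheta/4.$$

Take $\psi\ge0$ with $0\le\psi'\le1$ and $|\psi''|\le C$, such that $\psi(Y)=0$ when $\vartheta\le R/2$ and $\psi'(Y)=1$ when $\vartheta\ge R$. Lemma 5 gives

$$\langle\vartheta\mathbf 1_{\vartheta\ge R}\rangle\le C\langle\mathbf 1_{\vartheta\ge R/2}\rangle+o(1)\langle1+\vartheta\rangle .$$

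The case $R=1$ bounds $\langle\vartheta\rangle$. Markov's inequality then gives $\langle\vartheta\mathbf 1_{\vartheta\ge R}\rangle\le C/R+o(1)$ for every integer $R$. So the empirical laws of the states are tight, and $\vartheta$ is uniformly integrable. Let $\varpi$ be a limit point. It satisfies (a).

Let $a\in2\Gamma\setminus\{0\}$ and $Y=\log\theta_a^2$. The weights of $Y$ vanish on real modes, so $p_k\le1/2$ for all $k$. Then (8) gives

$$\mathcal AY\ge1-\frac{2\theta_a}{3\pi},\qquad\text{and hence}\qquad\mathcal A\psi_R(Y)\ge\tfrac12\mathbf 1_{\theta_a\le e^{-R}}-\frac8R .$$

As $\psi_R\le0$, Lemma 5 gives (b) for this $a$. If $a\notin2\Gamma$, the assumption on $n$ ensures $2a\ne0$, and we use $\theta_{2a}\le2\theta_a$.

For the remaining observables, $\mathcal Af$ is continuous on $\{\vartheta>0\}$ and is $O(1+\vartheta)$. Therefore $\langle\mathcal Af\rangle\to\mathbb E_\varpi\mathcal Af$, and Lemma 5 gives (c). It also gives $\frac NL\log V^L\to\mathbb E_\varpi\mathcal A\log\det G\ge m$, a contradiction. □

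## C TRANSFER BETWEEN MODES

### C.1 Rates

For $k\ne0$, put $\lambda(k)=-\hat\theta(k)/\pi$. Since $\theta_0=0$, equation (7) becomes

$$\dot Q_k=\sum_{j\ne k}\lambda(k-j)(Q_j-Q_k)-\frac1{\pi M}\sum_a\theta_a\,\mathbf c_a\mathbf c_a'^T\,e^{-2\pi ik\cdot a/n}. \tag{10}$$

The last sum is the effect of the correlation between the noise and the activation pattern.

**Lemma 7.** *Suppose $\theta_*>0$, and put $s_0=\log(2M)/\theta_*^2$.*

*(i) The function $\lambda$ is even, $\sum_{k\ne0}\lambda(k)\le\vartheta$, and $\lambda(k)\ge c\,s_0^{-1/2}/M$.*

*(ii) For $k\ne0$, $\dot e_k\ge c\,s_0^{-3/2}/M-C\vartheta e_k$.*

*(iii) $\dot Q_k\succeq-C\vartheta Q_k$, and $w^*\dot Q_kw>0$ for every nonzero $w\in\ker Q_k$.*

**Proof of (i) and (ii).** Evenness is clear, and $\sum_{k\ne0}\lambda(k)=\hat\theta(0)/\pi\le\vartheta$. Let $\gamma_s$ be the Fourier transform of

$$a\mapsto e^{-s\theta_a^2}=e^{-2s\vartheta^2}\exp\Big(2s\sum_ke_ke^{2\pi ik\cdot a/n}\Big).$$

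Expanding the exponential gives $\gamma_s(k)\ge2se_ke^{-2s\vartheta^2}\ge0$. Isolating the term $a=0$ gives $\gamma_s(k)\ge1/(2M)$ for $s\ge s_0$.

We have the integral formulas

$$\theta=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-s\theta^2}}{s^{3/2}}\,ds,\qquad\theta^3=\frac3{4\sqrt\pi}\int_0^\infty\frac{e^{-s\theta^2}-1+s\theta^2}{s^{5/2}}\,ds .$$

For $k\ne0$ they give

$$\lambda(k)=\frac1{2\pi^{3/2}}\int_0^\infty\frac{\gamma_s(k)}{s^{3/2}}\,ds,\qquad\dot e_k=\frac1{4\pi^{3/2}}\int_0^\infty\frac{\gamma_s(k)-2se_k}{s^{5/2}}\,ds .$$

The first identity proves (i). Since $s_0\vartheta^2\ge c$, we have

$$\gamma_s(k)-2se_k\ge\frac{\mathbf 1_{s\ge s_0}}{2M}-Cse_k\big(1-e^{-2s\vartheta^2}\big),$$

and integration proves (ii). □

**Proof of (iii).** Put $\tau_\alpha=w^*t_\alpha$ and $S^b_\alpha=\operatorname{sign}(u_\alpha+b)$. Because $\int(1-S^b_\alpha S^b_\beta)\,db=2|u_\alpha-u_\beta|$, equation (7) gives

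$$w^*\dot Q_kw=\frac1{2\sqrt{2\pi}}\int\mathbb E\Big[|\widehat{S^b\tau}(k)|^2-|\hat\tau(k)|^2\Big]db. \tag{11}$$

Suppose $0\ne w\in\ker Q_k$, so that $\hat\tau(k)=0$. Almost surely the $u_\alpha$ are distinct and the $\tau_\alpha$ are nonzero. Then $\widehat{S^b\tau}(k)$ jumps when $b$ crosses $-u_\alpha$, so (11) is positive.

For general $w$, let $m(b)=\mathbb ES^b_\alpha$. Gaussian integration by parts gives

$$\mathbb E\big[\overline{\hat\tau(k)}\,\widehat{S^b\tau}(k)\big]=m(b)\,w^*Q_kw+m''(b)\,\beta,$$

where $\beta$ does not depend on $b$. Choose $\nu$ so that $m_1=m-\nu m''$ satisfies $\int m_1m''=0$. Apply $|z|^2\ge2\operatorname{Re}(\bar z_1z)-|z_1|^2$ with $z_1=m_1(b)\hat\tau(k)$. The integral in (11) is then at least

$$w^*Q_kw\int\big(m^2-1-\nu^2m''^2\big)\,db .$$

Since $m$ is a fixed function of $b/\vartheta$, the last integral equals $-C\vartheta$. □

**Lemma 8.** *Under a limit law, almost surely $e_k>0$ for all $k\ne0$, and $Q_k\succ0$ for all $k$.*

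**Proof.** Let $\Theta=1+\max_k\hat t(k)^*Q_k^\dagger\hat t(k)$, where $\dagger$ denotes the pseudoinverse. Then

$$\pm\Delta_k\preceq\Theta\,Q_k\quad\text{for all }k,\qquad\mathbb E\Theta^2\le C_M. \tag{12}$$

Consider the bounded observable $f=\log\det(Q_k+\kappa G)-\log\det G$. By (9), (12) and Lemma 7(iii),

$$\mathcal Af\ge-C_M(1+\vartheta)+\operatorname{Tr}\big[(Q_k+\kappa I)^{-1}(\dot Q_k+C\vartheta Q_k)\big],$$

uniformly in $\kappa$. The trace is nonnegative, and it tends to infinity as $\kappa\to0$ if $Q_k$ is singular. By (c) and Fatou's lemma, this has probability zero.

The same argument applies to $\log(e_k+\kappa\vartheta^2)-\log\vartheta^2$, using Lemma 7(ii). □

### C.2 The signal is rarely close to periodic

A union bound over $a$ in (b) is too weak when $M$ is large. We control all translations at once through

$$F=\frac1{M-1}\sum_{k\ne0}\log(Me_k),\qquad\dot F=\frac1{M-1}\sum_{k\ne0}\frac{\dot e_k}{e_k}.$$

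The next lemma says that the ReLU can lower $F$ only in proportion to the error made in predicting one pixel from another.

**Lemma 9.** *Suppose $e_k>0$ for all $k\ne0$. For every $a\ne0$, with order $\operatorname{ord}(a)$ in $\Gamma$,*

$$\dot F\ge-C\Big(\theta_a+\frac\vartheta{\operatorname{ord}(a)}\Big),\qquad e^F\le2\vartheta\,\theta_a .$$

**Proof.** Consider the auxiliary field $y=g+\epsilon u$, where $g$ is an independent standard Gaussian and $\epsilon\to0$. Its covariance $\Sigma$ has eigenvalues $M$ and $M\epsilon^2e_k$. By (6), the eigenvalues of $\Psi(\Sigma)$ are $M+O(\epsilon^3)$ and $M(\epsilon^2e_k+\epsilon^3\dot e_k)+o(\epsilon^3)$. Therefore

$$\log\det\Psi(\Sigma)-\log\det\Sigma=(M-1)\,\epsilon\dot F+o(\epsilon). \tag{13}$$

List the pixels $\alpha_1,\dots,\alpha_M$ by walking in steps of $a$ through each coset of the subgroup generated by $a$. At most a fraction $1/\operatorname{ord}(a)$ of the steps differ from $a$. Let $d_i$ be the conditional standard deviation of $y_{\alpha_i}$ given the earlier pixels. Then

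$$\det\Sigma=\prod_id_i^2,\qquad d_i\le\epsilon\,\theta_{\alpha_i-\alpha_{i-1}}\quad(i\ge2).$$

At least half of the steps equal $a$, and every $\theta$ is at most $2\vartheta$. This proves the second inequality.

Write $\mathbb E_i$ and $\operatorname{Var}_i$ for conditioning on the earlier pixels. A Gram determinant is a product of squared errors of linear prediction, and each of these is at least the error of the best nonlinear prediction. Hence

$$\det\Psi(\Sigma)\ge d_1^2\prod_{i\ge2}2\,\mathbb E\operatorname{Var}_i(y^+_{\alpha_i}).$$

By sign symmetry,

$$2\,\mathbb E\operatorname{Var}_i(y^+_{\alpha_i})=d_i^2-2\,\mathbb E\big[\mathbb E_iy^+_{\alpha_i}\;\mathbb E_iy^-_{\alpha_i}\big].$$

For small $\epsilon$, the variable $\mathbb E_iy_{\alpha_i}$ has density at most $1$. The last expectation is therefore at most

$$d_i^3\int\mathbb E(g+b)^+\,\mathbb E(g+b)^-\,db=Cd_i^3 .$$

So (13) is at least $\sum_{i\ge2}\log(1-Cd_i)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ proves the first inequality. □

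**Proposition 10.** *Let $\mathcal O=\{\theta_*\ge M^{-1/20},\ \vartheta\le M^{1/20}\}$. As $n\to\infty$ with $d$ fixed, $\varpi(\mathcal O)\to1$, uniformly over limit laws.*

**Proof.** By (8), $\mathcal AF=\dot F+\#\{k:2k\ne0\}/(M-1)$. Lemma 7(ii) and Jensen's inequality give

$$\dot F\ge c\,\theta_*^3(\log2M)^{-3/2}e^{-F}-C\vartheta . \tag{14}$$

Put $R=\frac1{50}\log M$. Apply (c) to $\psi_R(F)$, with each $e_k$ replaced by $e_k+\kappa\vartheta^2$. The drifts of these observables are bounded below by $-C(1+\vartheta)$. Letting $\kappa\to0$, Lemma 8 and Fatou's lemma give

$$\mathbb E_\varpi\big[\psi_R'(F)\,\mathcal AF\big]\le8/R. \tag{15}$$

Fix a large integer $q$. Let $\mathcal E$ be the event that $\vartheta>\sqrt q$, or that $\theta_a<M^{-1/200}$ for some $a\ne0$ of order at most $q$. There are at most $q^{d+1}$ such $a$. By (a) and (b),

$$\varpi(\mathcal E)\le C/q+Cq^{d+1}/\log M .$$

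Consider a state outside $\mathcal E$ with $F\le-R$.

- If $\theta_*<M^{-1/200}$, the minimizing $a$ has order greater than $q$. Lemma 9 gives $\dot F\ge-C(M^{-1/200}+q^{-1/2})$.
- Otherwise, (14) gives $\dot F\ge cM^{1/200}(\log2M)^{-3/2}-C\sqrt q$.

In both cases $\mathcal AF\ge1/2$, once $q$ and then $n$ are large. On $\mathcal E$ we use $\mathcal AF\ge-C\vartheta$. Now (15) yields

$$\varpi(F\le-2R,\ \mathcal E^c)\le16/R+C\sqrt{\varpi(\mathcal E)} .$$

On $\{F>-2R\}\cap\mathcal E^c$, Lemma 9 gives $\theta_*\ge M^{-1/25}/(2\sqrt q)$. For large $n$, this event is contained in $\mathcal O$. Let $n\to\infty$ and then $q\to\infty$. □

## D CAPACITY OF THE SENSITIVITY

### D.1 Fluctuations of the weights

For a tuple with all $Q_k\succ0$, define the logarithmic capacity

$$\Phi(Q)=\min_z\Big\{\log\det\sum_kz_kQ_k-\rho\sum_k\log z_k\Big\},$$

where $z$ ranges over even positive weights. The objective is invariant under scaling of $z$, and it is coercive in $\log z$ modulo constants.

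At a minimizer, change the basis of the frame so that the matrices $R_k=z_kQ_k$ sum to $I$. The first-order conditions become

$$\operatorname{Tr}R_k=\rho\quad\text{for all }k .$$

For an even real vector $h$, put $A_k=h_kI-\sum_jh_jR_j$. The Hessian in $\log z$ is

$$H(h)=\sum_k\operatorname{Tr}(A_kR_kA_k).$$

The same formula holds at any $z$, and it vanishes only for constant $h$. So the minimizer is unique up to scale, and $\Phi$ is smooth. It transforms like a frame observable with $\chi=1$. In the chosen basis, its gradient is $\Phi_k=z_kI$.

**Lemma 11.** *Put $\mu=\min(\rho,\frac12)$. Then*

$$\mathbb E\,\Phi''[\Delta,\Delta]\ge-M\big(\rho^2+(1+\rho)\mu\big)-2^d(1+\rho^2).$$

*Moreover, any perturbation with $\pm\Delta_k\preceq\Theta Q_k$ for all $k$ satisfies $\Phi''[\Delta,\Delta]\ge-2r\Theta^2$.*

**Proof.** Absorb the factor $z_k$ into $\Delta_k$, so that (4) holds with $R_k$ in place of $Q_k$. Differentiating the minimum twice gives

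$$\Phi''[\Delta,\Delta]=-\operatorname{Tr}\Big(\sum_k\Delta_k\Big)^2-\sup_h\frac{\ell(h)^2}{H(h)},\qquad\ell(h)=\sum_k\operatorname{Tr}(A_k\Delta_k), \tag{16}$$

where $h$ ranges over nonconstant even vectors.

For the second claim, the first trace is at most $r\Theta^2$. Also $|\operatorname{Tr}(A_k\Delta_k)|\le\Theta\|R_k^{1/2}\|_F\|A_kR_k^{1/2}\|_F$, so $\ell(h)^2\le r\Theta^2H(h)$.

For the first claim we estimate the two terms of (16) separately. We always have $\operatorname{Tr}(R_kR_{-k})\le\rho^2$. If $k\ne-k$, then $R_k+R_{-k}\preceq I$, and so

$$\operatorname{Tr}(R_kR_{-k})\le\tfrac14\operatorname{Tr}\big[(R_k+R_{-k})^2\big]\le\rho/2 .$$

By (4), the first trace in (16) has expectation at most $M(\rho^2+\rho\mu)+2^d\rho^2$.

Next we show that

$$\sum_k\operatorname{Tr}\big[(A_kR_k)^2\big]\le\mu\,H(h). \tag{17}$$

With $\rho$ in place of $\mu$, this follows from $R_k\preceq\rho I$.

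For the constant $\frac12$, let $\Pi$ be the block matrix with blocks $R_k^{1/2}R_j^{1/2}$. It is an orthogonal projection, because $\sum_kR_k=I$. Put

$$W=(I-\Pi)\operatorname{diag}(h_kI)\,\Pi.$$

Then $\|W\|_F^2=H(h)$ and $W^2=0$. The diagonal blocks of $W$ are the Hermitian matrices $R_k^{1/2}A_kR_k^{1/2}$. They are therefore also the diagonal blocks of $(W+W^*)/2$, whose squared Frobenius norm is $H(h)/2$. This proves (17).

By (4) and (17), $\mathbb E\,\ell(h)^2\le2\mu H(h)$. The supremum in (16) is the sum of $\ell(h)^2$ over an $H$-orthonormal basis of the even vectors modulo constants. Such a basis has at most $(M+2^d)/2$ elements. So the supremum has expectation at most $\mu(M+2^d)$. □

### D.2 Effect of the nonlinearity

**Lemma 12.** *Suppose $\theta_*>0$ and all $Q_k\succ0$. Let $\dot\Phi=\sum_k\operatorname{Tr}(\Phi_k\dot Q_k)$. Then $\dot\Phi\ge-C\vartheta r$. If $M$ is large and the state belongs to $\mathcal O$, then*

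$$\dot\Phi\ge-M^{-1/10}r-\vartheta M^{9/10}.$$

**Proof.** The first bound follows from Lemma 7(iii).

For the second, put $Z=M^{1/5}$ and $\delta=M^{-1/10}$. On $\mathcal O$, Lemma 7(i) gives $\lambda(k)\ge\delta/M$. Scale $z$ so that $1$ is a median of the $z_k$, and choose the basis with $\sum_kz_kQ_k=I$. In this basis $G$ need not be the identity.

*Truncation.* Define

$$z_k'=\min(z_k,Z),\qquad B=\min(I,ZG^{-1}),\qquad E_k=\operatorname{Tr}(BQ_k),\qquad P_k=z_k'E_k\le\rho ,$$

where the matrix minimum is taken on eigenvalues. Let $r_*$ count the eigenvalues of $G$ above $Z$, and let $M_*$ count the modes with $z_k>Z$.

The modes with $z_k\le Z$ contribute at most $\operatorname{Tr}(I-B)\le r_*$ to the deficit $U=\sum_k(\rho-P_k)$. Hence

$$U\le r_*+\rho M_* .$$

Since $z_kI-z_k'B\succeq0$, Lemma 7(iii) gives

$$\dot\Phi\ge\sum_kz_k'\operatorname{Tr}(B\dot Q_k)-C\vartheta U. \tag{18}$$

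We insert (10) and split $\lambda=\delta/M+\lambda_1$, with $\lambda_1\ge0$. This produces three terms.

*The correlation term.* We have $|\mathbf c_a'^TB\mathbf c_a|\le\|B^{1/2}GB^{1/2}\|\le Z$. Parseval's identity gives $\sum_a|\widehat{z'}(a)|\le Z\sqrt M$. As $\theta_a/\pi\le\vartheta$, this term has modulus at most

$$\vartheta Z^2\sqrt M=\vartheta M^{9/10}.$$

*The term with $\lambda_1$.* For all $j$ and $k$,

$$\tfrac12(z_k'E_j+z_j'E_k)\ge\sqrt{P_kP_j}\ge P_k+P_j-\rho .$$

Since $\lambda_1$ is even and has total mass at most $\vartheta$, it follows that

$$\sum_{j\ne k}\lambda_1(k-j)\,(z_k'E_j-P_k)\ge-\vartheta U.$$

*The uniform term.* Put $\bar z=M^{-1}\sum_kz_k'$. This term equals

$$\delta\Big(\bar z\operatorname{Tr}(BG)-\sum_kP_k\Big)\ge\delta\,\bar z\operatorname{Tr}(BG)-\delta r .$$

We have $\bar z\ge1/2$, $\bar z\ge ZM_*/M$ and $\operatorname{Tr}(BG)\ge Zr_*$. Summing $E_k$ over the modes with $z_k\le1$ also gives $\operatorname{Tr}(BG)\ge r/2-r_*$. Together with the previous bound, this gives $\operatorname{Tr}(BG)\ge r/4$. Consequently

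$$\bar z\operatorname{Tr}(BG)\ge Z\max\Big(\frac{r_*}2,\frac{\rho M_*}4\Big)\ge\frac{ZU}6 .$$

Substituting the three estimates into (18) yields

$$\dot\Phi\ge\Big(\frac{\delta Z}6-C\vartheta\Big)U-\delta r-\vartheta M^{9/10}.$$

The coefficient of $U$ is positive for large $M$, because $\delta Z=M^{1/10}$ and $\vartheta\le M^{1/20}$. □

### D.3 Proof of Theorem 2

Let $\varpi$ be a limit law, and put $\Phi_\kappa(Q)=\Phi\big((Q_k+\kappa G)_k\big)$. The observable $\Phi_\kappa-\log\det G$ is bounded. By (c),

$$\mathbb E_\varpi\mathcal A\log\det G\ge\mathbb E_\varpi\mathcal A\Phi_\kappa .$$

Equation (12), Lemma 7(iii) and the second part of Lemma 11 give $\mathcal A\Phi_\kappa\ge-C_M(1+\vartheta)$, uniformly in $\kappa$. By Lemma 8, $\mathcal A\Phi_\kappa\to\mathcal A\Phi$ almost surely. Fatou's lemma and (9) yield

$$\mathbb E_\varpi\mathcal A\log\det G\ge\mathbb E_\varpi\big[\,2r+\mathbb E\Phi''[\Delta,\Delta]-2\rho+\dot\Phi\,\big].$$

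By Lemma 12 and (a),

$$\mathbb E_\varpi\dot\Phi\ge-M^{-1/10}r-CM^{9/10}-Cr\sqrt{\varpi(\mathcal O^c)} .$$

We now apply Lemma 11 and Proposition 10. For $n\ge n_0(\eta,d,N_0)$, every limit law satisfies

$$\mathbb E_\varpi\mathcal A\log\det G\ge M\big(2\rho-\rho^2-(1+\rho)\mu-\eta\big).$$

Lemma 6 transfers this bound to $\frac NL\log V^L$. Projection does not increase volume, so $\prod_{i\le r}\zeta_i^2\ge\|\mathbf x\|^{2r}V^L$. A union bound over the finitely many $r$ completes the proof. □

### D.4 Proof of Corollary 3

We apply both theorems with a sufficiently small tolerance, and we may assume $\eta<1/4$.

(i) Theorem 1 gives $\Lambda_r<0$ for every $r>2M$. Theorem 2 gives $\Lambda_r>0$ for $r=\lceil(1-\eta)M\rceil$.

(ii) If more than $2M$ of the $\zeta_i$ exceeded $1$, then $\Lambda_{2M+1}$ would be positive, contradicting (i).

For the lower bound, Theorem 1 with $r=1$ gives $\frac NL\log\zeta_i\le1$ for all $i$. Take $r=\lceil M/4\rceil$. If fewer than $M/25$ of these numbers exceeded $1/10$, then

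$$\Lambda_r\le\frac M{25}+\frac1{10}\Big(r-\frac M{25}\Big)\le0.061M+1 .$$

But Theorem 2 gives $\Lambda_r\ge0.062M$ for large $n$.

(iii) Theorem 2 with $r=\lceil\eta M/4\rceil$ gives

$$\frac NL\log\zeta_1\ge\frac{\Lambda_r}r\ge\frac{1-\eta}2$$

for each of the finitely many inputs. The claim follows from (2), since $\mu_2(\mathbf x^L)\le\mathbb E_{\mathbf x}\|\mathbf x^L\|^2$. □
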